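# THE LIMITS OF LAGRANGEAN DECOMPOSITION WITH TREE AND MATCHING SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

Abstract. — *Consider a Lagrangean decomposition, chosen independently of the objective function, whose subproblems are b-matching problems or linear programs of total size N. We show that one linear program with $N^{O(1/\varepsilon)}$ inequalities reproduces its bound for every objective, up to ε times the difference between that bound and the value of a feasible solution fixed in advance. The order of the exponent is optimal. It follows that such decompositions need size $2^{\Omega(n)}$ to come within a factor 1.008 on all n-city metric traveling salesman problems. We also show that, for some c > 0 and all large n, those of size at most $2^{n^c}$ leave a gap above 17/16. The best factor previously known to us, even for polynomial-size linear programs, is 1.0088.*

Keywords : Lagrangean decomposition; duality gap; b-matching; implicit constraints; extended formulations; traveling salesman problem.

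Résumé. — *Une décomposition lagrangienne indépendante de l'objectif, formée de b-couplages et de programmes linéaires de taille totale N, peut être approchée par un programme linéaire de taille $N^{O(1/\varepsilon)}$, à une homothétie de rapport 1 + ε près. Pour le problème métrique du voyageur de commerce à n villes, n assez grand, toute décomposition de ce type et de taille au plus $2^{n^c}$ laisse un saut de dualité de rapport supérieur à 17/16, où c > 0 est une constante.*

Mots clés : décomposition lagrangienne; saut de dualité; b-couplage; formulations étendues.

## 1. INTRODUCTION

Given an integer program with several tractable substructures, one may give each its own copy of the variables and price the equations that tie the copies together. [Guignard and Kim (1987)] showed that the resulting bound is the optimum over the intersection of the convex hulls. They stressed that tree and matching subproblems bring exponentially many facets into the bound at little cost, and they proposed combining 1-trees with 2-matchings for the traveling salesman problem. We ask how much more can be gained with any number of such subproblems, auxiliary variables and arbitrary linking equations, provided that these do not depend on the objective.

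Spanning trees have small linear descriptions in additional variables [Martin (1991)], so lower bounds for linear programs apply to them. Matchings have none [Rothvoss (2017)], and one matching subproblem is enough to escape those bounds. [Avis and Tiwary (2015)] obtained lower bounds for exact formulations when the odd set inequalities in the original variables are free.

Two weaker descriptions of matchings are known to be small. Dropping the large odd sets approximates the matching polytope up to a dilation about the origin; see [Sinha (2018)], and [Eisenbrand *et al.* (2026)] for other packing problems. This does not survive linking equations, which the dilation violates. The radial cones of perfect matching and T-join polyhedra also have small descriptions [Ventura and Eisenbrand (2003), Walter and Weltge (2018)], but they ignore every constraint that is not tight at the given point.

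In the first part of the paper we approximate a matching polyhedron up to a dilation about *any* of its points. The center can then be chosen to satisfy the linking equations, and the whole decomposition is simulated by a linear program.

In the second part we derive lower bounds. Several follow by combining the simulation with results of [Rothvoss (2017)], [Kothari, Meka and Raghavendra (2017)] and [Pelleriti and Pokutta (2026)]. The last authors proved that linear and semidefinite programs need exponential size to approximate the metric traveling salesman problem within 1.0088. By a separate construction we raise this factor to 17/16 = 1.0625 for linear programs and for our decompositions, with the weaker size bound $2^{n^c}$. No complexity assumption is used.

## 2. DECOMPOSITION WITH MATCHING SUBPROBLEMS

We write $V(\cdot)$ for an optimal value, $\mathrm{Co}$ for a convex hull, $[q]$ for $\{1,\dots,q\}$, and $y(J)$ for $\sum_{e\in J}y_e$. For a polyhedron $Q$, $\mathrm{xc}(Q)$ is the least number of inequalities in a linear system that projects onto $Q$. Equations are not counted.

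Let $F$ be a finite nonempty set and consider

$$(P)\qquad \operatorname{Max}\{fx\mid x\in F\}.$$

A *decomposition* of $F$ consists of sets $Y_1,\dots,Y_k$, called blocks, and linking equations, such that $F$ is contained in

$$R=\Big\{x\ \Big|\ Ax+\sum_i B_iy_i=h\ \text{ for some } y_i\in \mathrm{Co}(Y_i)\Big\}.$$

The same decomposition serves for all $f$. Each block is of one of two kinds.

(1) A *linear block* is any set $Y$ with a polyhedral convex hull. Its size is $\mathrm{xc}(\mathrm{Co}(Y))$. Spanning trees, 1-trees, arborescences, flows and knapsacks with polynomially bounded integer weights all have polynomial size.

(2) A *matching block* is a set $Y=\{y\in\mathbb Z_+^E\mid My=b\}$, where $M$ and $b$ are integral and the absolute values in each column of $M$ sum to at most 2. Its size is one plus the number of rows and columns of $M$, whatever the magnitude of $b$. Slack variables and edge subdivision bring capacitated b-matchings into this form.

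The *size* $N$ of the decomposition is the sum of the sizes of its blocks. For example, the 1-tree and 2-matching scheme on $n$ cities has size $O(n^3)$.

Let $(D)$ be the Lagrangean dual obtained by dualizing the linking equations. As in theorem 5 of [Guignard and Kim (1987)], linear programming duality gives

$$V(D)=\sup\{fx\mid x\in R\}.$$

We first study one nonempty matching block $Y$. Form a graph whose $\nu$ nodes are the rows of $M$ and an extra node 0, and whose edges are the columns. A column with two odd entries joins the two rows, a column with one odd entry joins its row to 0, and any other column is a loop. The size of the block is $\nu+|E|$.

Let $T$ consist of the rows where $b$ is odd, together with 0 if this is needed to make $|T|$ even. For $y\in Y$, the edges with $y_e$ odd form a subgraph whose nodes of odd degree are exactly those of $T$. Call a node set $U$ *odd* if $|U\cap T|$ is odd, and let $\delta(U)$ be the set of edges with exactly one end in $U$. We need two known results.

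LEMMA 1 [*Edmonds and Johnson* (1970); see *Schrijver* (2003), chapter 36]: $\mathrm{Co}(Y)$ *is described by* $y\ge0$, $My=b$ *and* $y(\delta(U))\ge1$ *for all odd* $U$.

LEMMA 2 [*Fung and Harvey* (2010), theorem 1.6; found independently by Hariharan and Panigrahi]: *In a multigraph on $\nu$ nodes, let $B$ be a set of edges such that every cut meeting $B$ has at least $q$ edges. For real $\alpha\ge1$, the cuts with at most $\alpha q$ edges have at most $\nu^{2\alpha}$ different intersections with $B$.*

Fix $\bar y\in\mathrm{Co}(Y)$. An inequality with a large slack at $\bar y$ need not be enforced, since a short step towards $\bar y$ repairs it. The other inequalities may be exponentially many, but they fall into few classes. For a partition $B$ of $T$ into pairs, let $\pi(U)$ be the set of pairs separated by $U$. If $U$ is odd, so is $|\pi(U)|$.

LEMMA 3: *There is a partition $B$ of $T$ into pairs such that, for every $K\ge1$, the sets $U$ with $\bar y(\delta(U))\le K$ give at most $\nu^{2K}$ different values of $\pi(U)$.*

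*Proof.* — As in [Padberg and Rao (1982)], take a Gomory–Hu tree for the capacities $\bar y$. Delete its edges of value less than 1. By lemma 1, neither shore of the cut defined by a deleted edge is odd. The complement of a remaining component is a disjoint union of such shores, so each component contains an even number of nodes of $T$. Pair these nodes within their components. Every cut separating a pair then has capacity at least 1.

For an integer $q$, form the multigraph with $\lceil q\bar y_e\rceil$ copies of each $e\in E$ and one further edge for each pair of $B$. A cut meeting $B$ has at least $q$ edges. A cut of capacity at most $K$ has at most $qK+|E|+|B|$ edges. Apply lemma 2 and let $q$ tend to infinity. ■

One shortest path problem enforces a whole class. Classes with $|\pi|=1$ are essentially those met in the study of radial cones by [Walter and Weltge (2018)]. For the others we use the two-layer graph familiar from odd cycle separation [Barahona and Mahjoub (1986)].

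LEMMA 4: *For each $\pi\subseteq B$ of odd cardinality there is a polyhedron $Q_\pi\supseteq Y$, with $\mathrm{xc}(Q_\pi)\le2(\nu+|E|)^2$, on which $y(\delta(U))\ge1$ holds whenever $\pi(U)=\pi$.*

*Proof.* — Regard the pairs of $B$ as new edges. Form a network with two nodes $(v,0),(v,1)$ for each node $v$. For each edge $vw$ of $E\cup B$ and each $i\in\{0,1\}$, join $(v,i)$ in both directions to $(w,1-i)$ if the edge is in $\pi$, and to $(w,i)$ otherwise.

Take one copy of this network for each $p\in\pi$, and choose an end $s_p$ of $p$. In copy $p$, join a common source to $(s_p,0)$, and $(s_p,1)$ to a common sink. Let $Q_\pi$ be the set of $y$ for which some nonnegative unit flow from source to sink puts a total of at most $y_e$ on the arcs arising from $e$, for every $e\in E$. The number of inequalities is at most

$$\tfrac{\nu}{2}(4|E|+2\nu+2)+|E|\le 2(\nu+|E|)^2 .$$

Let $y\in Y$. The edges with $y_e$ odd, together with $B$, have even degree at every node, so they split into edge-disjoint cycles. As $|\pi|$ is odd, one cycle contains an odd number of edges of $\pi$. If $p$ is one of these, the cycle lifts to a path from $(s_p,0)$ to $(s_p,1)$. Hence $y\in Q_\pi$.

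Now let $\pi(U)=\pi$. Let $W$ consist of the source and, in each copy $p$, the nodes $(v,i)$ with

$$i+\mathbf 1_U(v)\equiv \mathbf 1_U(s_p)\pmod 2 .$$

It contains $(s_p,0)$ and not $(s_p,1)$. No arc arising from $B$ leaves $W$, and an arc arising from $e\in E$ leaves it only if $e\in\delta(U)$. A unit of flow must leave $W$, so $y(\delta(U))\ge1$ on $Q_\pi$. ■

THEOREM 5: *Consider a decomposition of size $N$, a point $\bar x\in R$ and an integer $K\ge2$. There is a polyhedron $R'$ with $\mathrm{xc}(R')\le3N^{2K+2}$ such that*

$$R\subseteq R'\qquad\text{and}\qquad \Big(1-\frac1K\Big)R'+\frac1K\,\bar x\subseteq R. \tag{2.1}$$

*Consequently, for every $f$,*

$$V(D)\le \sup_{x\in R'}fx\le V(D)+\frac{V(D)-f\bar x}{K-1}. \tag{2.2}$$

*Proof.* — Choose points $\bar y_i\in\mathrm{Co}(Y_i)$ satisfying the linking equations with $\bar x$. For a matching block $Y$ with chosen point $\bar y$, take $B$ from lemma 3. Let $Q$ be the intersection of $\{y\ge0\mid My=b\}$ with the polyhedra $Q_{\pi(U)}$, over all odd $U$ with $\bar y(\delta(U))\le K$. By lemmas 3 and 4, $Q\supseteq\mathrm{Co}(Y)$ and

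$$\mathrm{xc}(Q)\le |E|+2\nu^{2K}(\nu+|E|)^2\le3(\nu+|E|)^{2K+2}.$$

Let $y\in Q$, let $y'=(1-1/K)y+\bar y/K$, and let $U$ be odd. If $\bar y(\delta(U))\le K$, then $y$ and $\bar y$ both satisfy the inequality of $U$, and so does $y'$. Otherwise $y'(\delta(U))\ge \bar y(\delta(U))/K>1$. By lemma 1, $y'\in\mathrm{Co}(Y)$.

Define $R'$ like $R$, with $Q$ in place of $\mathrm{Co}(Y)$ for each matching block. Convex combination with $(\bar x,\bar y_1,\dots,\bar y_k)$ preserves the linking equations and the linear blocks. This gives (2.1), and hence (2.2). The size bound follows by summing over the blocks. ■

The exponent must be linear in $K$. The matching polytope $R$ of the complete graph on $n$ nodes is given by one block of size $N=O(n^2)$. For $2/n\le\varepsilon\le1$, [Sinha (2018)] proved that $R\subseteq R'\subseteq(1+\varepsilon)R$ implies $\mathrm{xc}(R')\ge\binom{n}{\alpha/\varepsilon}$, where $\alpha>0$ is an absolute constant. With $\bar x=0$ and $K\le\sqrt n$, (2.1) therefore forces $\mathrm{xc}(R')\ge N^{\Omega(K)}$.

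Notice that the proof changes only the matching blocks. We may also admit blocks whose convex hulls have semidefinite descriptions, each charged the order of its matrix. Then $R'$ has a semidefinite description of order at most $3N^{2K+2}$, and the Lagrangean bound is no better than the optimum over $R$. Theorems 6(i) and 8 below thus extend to such blocks, since the results they quote cover semidefinite programs.

## 3. APPLICATION PROBLEMS

We say that a decomposition is *within $\alpha$* on a class of objectives if $V(D)\le\alpha V(P)$ for all of them. For minimization the condition is $V(D)\ge V(P)/\alpha$. Decompositions are always those defined in section 2.

### 3.1. The stable set and maximum cut problems

THEOREM 6: (i) *For every fixed $\alpha\ge1$ and all large $n$, there is a graph on $n$ nodes, of degree bounded in terms of $\alpha$, for which every decomposition of the stable sets within $\alpha$ on 0-1 weights has size $2^{\Omega(n)}$.*

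(ii) *For every fixed $1\le\alpha<2$ there is $c>0$ such that, for large $n$, every decomposition of the cuts of the complete graph on $n$ nodes within $\alpha$ on nonnegative weights has size at least $2^{n^c}$.*

*Proof.* — For linear programs, these statements are main theorem 4 of [Pelleriti and Pokutta (2026)] and corollary 1.3 of [Kothari, Meka and Raghavendra (2017)]. With $\bar x=0$, theorem 5 turns a decomposition within $\alpha$ into a linear program within $\alpha K/(K-1)$. Take $K=2$ in (i). In (ii), take a constant $K$ that keeps this factor below 2. ■

### 3.2. The fixed charge matching problem

Let $F$ consist of $(0,0)$ and the pairs $(x,t)$ with $t=1$ and $x$ a matching of the complete graph on $n$ nodes. Branching on $t$ solves the problem with one matching computation. Decomposition cannot replace this single branching step.

THEOREM 7: *A decomposition of $F$ that is within some finite $\alpha\ge1$ on all objectives has size $2^{\Omega(n)}$, even if $\alpha$ depends on $n$.*

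*Proof.* — The hypothesis gives $R\subseteq\alpha\,\mathrm{Co}(F)$. With $\bar x=0$ and $K=2$, theorem 5 gives $\mathrm{Co}(F)\subseteq R'\subseteq2\alpha\,\mathrm{Co}(F)$. Both outer sets meet the hyperplane $t=1$ in the matching polytope, and hence so does $R'$. That polytope has $\mathrm{xc}=2^{\Omega(n)}$ [Rothvoss (2017)], so $3N^6\ge2^{\Omega(n)}$. ■

### 3.3. The symmetric traveling salesman problem

Now $F$ is the set of tours on $n$ cities, and $(P)$ is a minimization problem.

THEOREM 8: *For fixed $1\le\alpha<1.0088$, every decomposition within $\alpha$ on the costs with values in $\{1,2\}$ has size $2^{\Omega(n)}$.*

*Proof.* — Let $\bar x$ be any tour, so that $f\bar x\le2V(P)$. By (2.1), each $x\in R'$ satisfies

$$(1-1/K)fx\ge(1/\alpha-2/K)V(P).$$

For a large constant $K$, the linear program over $R'$ is thus within 1.0088. By main theorem 5 of [Pelleriti and Pokutta (2026)], any such program has $2^{\Omega(n)}$ inequalities. ■

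The dynamic program of [Held and Karp (1962)] is an exact linear block of size $O(n^22^n)$, so the order of this exponent is right. The rest of the section gives a gap seven times as large.

THEOREM 9: *There is $c>0$ such that, for all large $n$ and every decomposition of size at most $2^{n^c}$, some metric cost vector has $V(D)<\frac{16}{17}V(P)$. In particular this holds for every linear relaxation with at most $2^{n^c}$ inequalities whose constraints do not depend on the costs.*

We build a metric in which all tours are long, although local distributions suggest that a short one exists. We then hide this metric among many copies of its cities.

Fix $L=10^5$ and $\eta=L^{-3}$. Constants may depend on $L$, and $m$ is always large enough. We start from the Sherali–Adams gap for maximum cut.

LEMMA 10 [*Charikar, Makarychev and Makarychev* (2009)]: *There is $\gamma\in(0,1)$ such that, for large $m$ and $r=\lfloor m^\gamma\rfloor$, there are a graph $G$ on $[m]$ and a linear functional $\tilde{\mathbb E}$ on the functions of $z\in\{0,1\}^m$ with these properties:*

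(i) *no cut of $G$ contains more than a fraction $\frac12+\eta$ of the edges;*

(ii) *$\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}\varphi\ge0$ for every $\varphi\ge0$ depending on at most $r$ coordinates;*

(iii) *the average of $\tilde{\mathbb E}\,\mathbf 1[z_u\ne z_v]$ over the edges $uv$ is at least $1-\eta$.*

We may take $\tilde{\mathbb E}$ to vanish on the Fourier characters of degree above $r$. On the other characters its absolute value is at most 1. Therefore

$$\tilde{\mathbb E}\varphi=\sum_z\psi(z)\varphi(z),\qquad\text{where}\quad\sum_z|\psi(z)|\le(m+1)^r\le m^{2r}. \tag{3.1}$$

For each edge $uv$ of $G$, create $m^2L$ *rings*. A ring is a cycle of $2L$ edges of length $1/L$. Two antipodal nodes of it are *ports*, one owned by $u$ and the other by $v$. The number $\beta$ of rings satisfies $m^2\le\beta\le Lm^4$.

Add a depot 0. For each non-isolated $u$, order its $n_u$ ports and cut the sequence into groups of $L$. Each group $p_1,\dots,p_L$ gives a *route* owned by $u$: a cycle $0,p_1,\dots,p_L,0$ of new edges of length 1. There are $2\beta/L$ routes, and each ring lies on two of them. The *base metric* is the shortest path metric of this network.

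LEMMA 11: *The orders can be chosen so that every closed walk through all nodes of the network has length at least $(3.188-2/L)\beta$.*

*Proof.* — A *labeling* declares each route edge odd or even. The *type* of a port is the number of odd edges among its two route edges. A labeling is *admissible* if the two types in every ring have an even sum. A ring is *defective* if its two types are equal.

Label the edges by the parity of their multiplicities in a closed walk through all nodes. The ports divide a ring into two halves, and the parity is constant along each half. Since all degrees are even, the labeling is admissible. An odd half costs at least 1. An even half has at most one unused edge, so it costs at least $2-2/L$.

Charge to each ring its own edges and $\frac12$ for each odd route edge at its ports. Types $(2,0)$ give a charge of at least 3, and types $(2,2)$ at least 4. With types $(1,1)$ the halves have different parities, and the charge is at least $4-2/L$. For types $(0,0)$, charge also the route edge by which the walk, started at the depot, first enters the ring. This edge is even, so it is used at least twice, and different rings receive different edges. The charge is again at least 4.

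The length is thus at least $(3-2/L)\beta$ plus the number of defective rings. It remains to find orders for which no admissible labeling has at most $0.188\beta$ defective rings.

Regard the routes as fixed, and fill their positions with ports in independent random orders. A labeling then assigns types to positions. Fix the numbers $n_{u\tau}$ of positions of type $\tau$ owned by $u$, and put

$$\sigma_u=\frac{n_{u1}}{n_u},\qquad \theta_u=\frac{n_{u2}-n_{u0}}{n_{u2}+n_{u0}},$$

with $\theta_u=0$ if the denominator vanishes. Give type 1 at $u$ the weight $1/\sigma_u$, and the other types the weight $1/(1-\sigma_u)$. Let $\Omega$ be the product of the weights of all positions. A labeling is determined by the label of the first edge of each route and the positions of type 1. Hence the number of labelings with the given counts is at most

$$2^{2\beta/L}\prod_u\binom{n_u}{n_{u1}}\le2^{2\beta/L}\,\Omega .$$

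For one such labeling, the types of the ports are distributed as independent draws with probabilities $n_{u\tau}/n_u$, conditioned on producing the given counts. These counts are the most likely of at most $(2\beta+1)^{2m}$ possibilities. When they occur, the product of the weights is $\Omega$.

Give a ring the score 1 for types $\{0,2\}$, $\frac1{13}$ for equal types, and 0 otherwise. Under independent draws, the score of a ring over $uv$ times its two weights has expectation at most

$$\frac{1-\theta_u\theta_v}{2}+\frac1{13}\Big(\frac{1+\theta_u\theta_v}{2}+1\Big)=\frac{8-6\theta_u\theta_v}{13}.$$

Apply lemma 10(i) to the cut given by independent signs with means $\theta_u$. It shows that $\theta_u\theta_v$ averages at least $-2\eta$ over the edges. By the inequality of arithmetic and geometric means, the product of these expectations over all rings is at most $(8/13+\eta)^\beta$.

Now use Markov's inequality and sum over the counts. The expected number of admissible labelings with at most $0.188\beta$ defective rings is at most

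$$(2\beta+1)^{4m}\Big[2^{2/L}\,13^{0.188}\Big(\frac8{13}+\eta\Big)\Big]^\beta .$$

The bracket is below 0.997, and $\beta\ge m^2$. The expectation is therefore less than 1. ■

Fix such orders. A *packing* is a set of routes no two of which share a ring. For a route $\rho$ owned by $u$, let

$$w_\rho(z)=z_u\prod_v(1-z_v),$$

where the product runs over the $L$ rings of $\rho$ and $v$ owns the other port. This function depends on at most $L+1$ coordinates, and $w(z)=\{\rho\mid w_\rho(z)=1\}$ is always a packing. Put $\omega=\sum_\rho\tilde{\mathbb E}w_\rho$, so that $\omega\le\beta$. Since $w_\rho\ge z_u-\sum_vz_uz_v$, lemma 10 gives

$$L\omega\ge\sum_{\text{rings}}\tilde{\mathbb E}(z_u+z_v-2Lz_uz_v)\ge(1-\eta-2L\eta)\beta\ge(1-3/L^2)\beta. \tag{3.2}$$

Next we set

$$\xi=m^{-9(L+1)^2},\qquad\lambda=\xi/\beta,\qquad t=3\beta,\qquad d=\Big\lfloor \frac{r}{2(L+1)^2}\Big\rfloor .$$

Let $\ell$ be the least positive integer with $11\sqrt{t/\ell}\le\lambda^2/2^{L+2}$, and let $q=2L\ell\beta$. Both are $m^{O(1)}$, and

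$$\xi^d\le m^{-3r},\qquad 2^\beta e^{-t}\le m^{-3r}. \tag{3.3}$$

Take $q$ copies of every ring. A *selection* $a\in[q]^\beta$ names one copy of each ring, and $a_\rho\in[q]^L$ is its restriction to the rings of $\rho$. A *table* $X$ has, for each route $\rho$, a list of $\ell$ entries $X_{\rho,i}\in[q]^L$, each naming one copy of every ring of $\rho$. An entry is *isolated* if no other entry of the table names any of its copies. Let $Z(a,X)$ be the number of routes $\rho$ whose list has $a_\rho$ as an isolated entry.

The next lemma follows the lifting strategy of [Chan *et al.* (2016)], [Göös *et al.* (2016)] and [Kothari, Meka and Raghavendra (2017)]. Expansions with geometrically decaying coefficients come from the last paper. Our encoding by sparse tables is designed so that a table defines a tour independently of the selection.

LEMMA 12: *If the matrix $\kappa-Z(a,X)$ is a sum of at most $2^{r+1}$ nonnegative matrices of rank one, then $\kappa\ge\omega-2$.*

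*Proof.* — Let $a$ and $X$ be uniform and independent. For a packing $A$, obtain $X^A$ by overwriting one random entry of the list of $\rho$ with $a_\rho$, independently for each $\rho\in A$. For a matrix $C$ define

$$\Phi(C)=\tilde{\mathbb E}_z\,\mathbb E\,C(a,X^{w(z)}).$$

*Step 1: $\Phi(Z)\ge\omega-1$.* The probability that $\rho$ is counted in $Z(a,X^{w(z)})$ depends only on which of the routes sharing a ring with $\rho$, itself included, lie in $w(z)$. It thus depends on at most $(L+1)^2$ coordinates. If $w_\rho=1$, none of the other routes concerned lies in $w(z)$. The new entry is then isolated with probability at least $1-2L\ell/q=1-1/\beta$. Lemma 10(ii) gives $\Phi(Z)\ge(1-1/\beta)\omega\ge\omega-1$.

We shall prove that all functions $g(a)$ and $h(X)$ with values in $[0,1]$ satisfy

$$\Phi(gh)\ge-3m^{-r}. \tag{3.4}$$

This suffices. We may assume $\kappa\le\beta$, so each rank-one term is such a product $gh$ times a factor in $[0,\beta]$. Then $\kappa-\Phi(Z)\ge-3\beta\,2^{r+1}m^{-r}\ge-1$.

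*Step 2: differences are small.* Put $H_a(A)=\mathbb E[h(X^A)\mid a]$. This depends on $a$ only through the rings of $A$. For disjoint $A$ and $S$ whose union is a packing, let

$$\Delta_a(A,S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}H_a(A\cup S').$$

Let $\mathbb E_S$ average over the coordinates of $a$ on the rings of $S$, the others being fixed. Overwriting with fresh uniform entries leaves a uniform table uniform, so

$$\mathbb E_SH_a(A\cup S)=H_a(A). \tag{3.5}$$

We claim that, if $|S|=k\ge1$ and $H_a(A)\ge e^{-t}$, then

$$\mathbb E_S|\Delta_a(A,S)|\le\big(11\sqrt{t/\ell}\big)^kH_a(A). \tag{3.6}$$

Write $S=\{\rho_1,\dots,\rho_k\}$ and $\Pi=\prod_j(\mathrm{Id}-\mathbb E_{\{\rho_j\}})$. By (3.5), $\Delta_a(A,S)=\Pi H_a(A\cup S)$. Let $\varphi(a_{\rho_1},\dots,a_{\rho_k})$ be the result of applying $\Pi$ to the sign of $\Delta_a(A,S)$. Then $|\varphi|\le2^k$, and $\varphi$ has mean zero in each argument.

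Let $h'(X)$ be the average of $h(X^A)$ over the overwritten positions. Since $\Pi$ is self-adjoint,

$$\mathbb E_S|\Delta_a(A,S)|=\mathbb E_S[\varphi\,H_a(A\cup S)]=\mathbb E_X[h'\Psi],$$

where

$$\Psi=\ell^{-k}\sum_{i_1,\dots,i_k}\varphi(X_{\rho_1,i_1},\dots,X_{\rho_k,i_k}).$$

The second equality holds because $X^S$ is a uniform table and each $a_{\rho_j}$ is a randomly chosen entry of its list.

For conditionally independent centered variables $W_i$ and $t\ge2$, symmetrization and the inequalities of Khintchine and Minkowski give

$$\Big\|\sum_i W_i\Big\|_t\le2\sqrt t\,\Big(\sum_i\|W_i\|_t^2\Big)^{1/2}.$$

Apply this to the $k$ indices in turn, conditioning each time on the other lists. We obtain $\|\Psi\|_t\le(4\sqrt{t/\ell})^k$. The function $h'$ has values in $[0,1]$ and mean $H_a(A)$, so Hölder's inequality gives

$$\mathbb E[h'\Psi]\le H_a(A)^{1-1/t}\|\Psi\|_t\le e\,H_a(A)\|\Psi\|_t .$$

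As $4e<11$, (3.6) follows.

*Step 3: a shallow decision tree.* For fixed $a$, we read values $w_\rho(z)$ adaptively and maintain a packing $A\subseteq w(z)$, initially empty. A route is *free* if it shares no ring with $A$ or with any set $S$ chosen so far. Repeat the following.

- If $H_a(A)<e^{-t}$, stop at a *light* leaf.
- Otherwise look for a nonempty packing $S$ of free routes with $|\Delta_a(A,S)|>\lambda^{|S|}H_a(A)$. If there is none, stop at a *regular* leaf.
- Choose the first such $S$ in a fixed order. Read $w_\rho$ for the at most $(L+1)|S|$ routes sharing a ring with $S$, those of $S$ included. Add to $A$ the ones with value 1.

The set of free routes shrinks, so the process ends. Since $w(z)$ is a packing, every route of $w(z)\setminus A$ remains free throughout.

Call $a$ *bad* if the chosen sets have total size above $d$ on some branch. There are at most $(2^{L+2}\beta)^k$ possible histories of total size $k$: one lists $k$ routes, divides the list into sets, and records at most $(L+1)k$ answers.

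In a fixed history, the rings of each set $S$ occur neither in the current $A$ nor in the earlier sets. Condition on all other coordinates of $a$. By (3.6) and Markov's inequality, $S$ qualifies with probability at most $(\lambda/2^{L+2})^{|S|}$. Multiplying along each history and summing, we get

$$\Pr[a\text{ is bad}]\le\sum_{k>d}(\beta\lambda)^k\le\xi^d .$$

*Step 4: proof of (3.4).* We have $\Phi(gh)=\mathbb E_a[g(a)\,\tilde{\mathbb E}H_a(w(z))]$. By (3.1) and (3.3), the bad selections contribute at least $-m^{-r}$.

Suppose $a$ is not bad. Consider a regular leaf, with packing $A$ and indicator $I(z)$. Write $w_S=\prod_{\rho\in S}w_\rho$. Möbius inversion gives

$$I(z)H_a(w(z))=I(z)\Big(H_a(A)+\sum_{S}\Delta_a(A,S)\,w_S(z)\Big),$$

where $S$ runs over the nonempty packings of free routes. As the leaf is regular, the coefficients with $|S|=k$ have absolute values summing to at most $\xi^kH_a(A)$.

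If $|S|\le d$, then $I$ and $w_S$ together depend on at most $(L+1)^2d+(L+1)d\le r$ coordinates. Hence $0\le\tilde{\mathbb E}[Iw_S]\le\tilde{\mathbb E}I$. The constant term and the terms with $|S|\le d$ therefore contribute at least

$$H_a(A)\,\tilde{\mathbb E}[I]\,\Big(1-\sum_{k\ge1}\xi^k\Big)\ge0 .$$

Each $z$ reaches only one leaf. The terms with $|S|>d$, summed over all regular leaves, thus form a function of absolute value at most $\xi^d$. They contribute at least $-m^{-r}$.

Finally, for fixed $z$, the part of $H_a(w(z))$ due to light leaves lies between 0 and

$$\sum_{A\subseteq w(z)}\mathbf 1[H_a(A)<e^{-t}]\,H_a(w(z)).$$

By (3.5), this sum has mean at most $2^\beta e^{-t}$ over $a$. By (3.1) and (3.3), the light leaves also contribute at least $-m^{-r}$. This proves (3.4). ■

*Proof of theorem 9.* — Choose a constant $C$ with $(2L+1)q\beta\le m^C$ for large $m$, and let $m=\lfloor n^{1/C}\rfloor$. Use $2Lq\beta$ cities for the nodes of the ring copies. Call the others, at least $q\beta$ in number, depot cities.

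A selection $a$ defines costs $f_a$: place each selected copy on its ring in the base metric, and place all other cities at the depot. By lemma 11,

$$V(P)\ge(3.188-2/L)\beta\qquad\text{for every } f_a. \tag{3.7}$$

A table $X$ defines a tour $x(X)$ as follows. Each isolated entry in the list of $\rho$ gives a *trip*. It visits the named copies in the order of $\rho$, entering each at its port on $\rho$ and going round it. Every remaining copy has a trip of its own, starting at a fixed port. The trips are joined into a tour, with depot cities between consecutive trips.

Put $p=2L+2$ and $s=pL-(3L+1)>0$. Every port is within distance $L$ of the depot. By the triangle inequality, a trip containing $j$ selected copies costs at most $pj$, from depot to depot. The trip of the entry $a_\rho$ costs at most $3L+1=pL-s$. Consequently

$$p\beta-sZ(a,X)-f_ax(X) \tag{3.8}$$

is a sum, over all possible trips, of the indicator that $x(X)$ uses the trip times a nonnegative function of $a$. There are at most $q\beta+q^L\beta=m^{O(1)}$ possible trips.

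Apply theorem 5 with $K=L^2$. For $\bar x$ take a tour in which every copy has its own trip, so that $f_a\bar x\le p\beta$ for all $a$. If $c<\gamma/C$ and $N\le2^{n^c}$, then $\mathrm{xc}(R')\le2^r$ for large $n$.

Let $v=(3+9/L)\beta$, and suppose that $f_ax\ge v$ on $R'$ for every $a$. By Farkas' lemma, as in [Yannakakis (1991)], the matrix $f_ax(X)-v$ is a sum of at most $\mathrm{xc}(R')+1$ nonnegative rank-one matrices. Adding (3.8), we write $p\beta-v-sZ$ as a sum of at most $2^{r+1}$ such matrices. Lemma 12 and (3.2) then give

$$v\le p\beta-s\omega+2s\le\Big(3+\frac1L+\frac{3p}{L^2}\Big)\beta+2s\le\Big(3+\frac8L\Big)\beta+2s,$$

which is false for large $m$.

So $f_ax<v$ for some $a$ and some $x\in R'$. By (2.1), the point $(1-1/K)x+\bar x/K$ belongs to $R$. Its cost is less than

$$v+p\beta/K\le(3+12/L)\beta=3.00012\,\beta .$$

By (3.7), $V(P)\ge3.18798\,\beta>\frac{17}{16}\cdot3.00012\,\beta$. Adding a small positive constant to all costs removes the zero distances and preserves the strict inequality. ■

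## 4. CONCLUSION

Matching subproblems can make an exact formulation exponentially smaller. For a decomposition fixed before the objective, and a fixed tolerance in the sense of (2.2), they save only a polynomial amount. No polynomial number of polynomial-size tree and matching subproblems, however linked, brings the gap for the metric traveling salesman problem down to 17/16.

These results do not cover decompositions built after seeing the costs. General matroids and NP-hard subproblems are covered only at the price of their linear descriptions, which may be exponential. We have no reason to believe that 17/16 is best possible, and it remains open whether any polynomial-size decomposition of the kind studied here has a worst-case gap below 4/3.
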